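# Separating Quantum and Classical Learning with One-Way Functions: Two Queries, O(1/ε) Examples, and Matching Oracle Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio showed that any one-way function yields a concept class which is polynomial-time learnable from quantum, but not classical, membership queries. We determine how far the quantum learner's access can be reduced by proofs which relativize. From any one-way function we construct a pseudorandom class which is exactly learnable from two quantum queries, and another which is learnable to any error $\varepsilon$ from $96/\varepsilon$ uniform quantum examples.

We then give an oracle relative to which one-way functions exist and both bounds are optimal, the second up to a constant factor. Relative to this oracle, classical membership queries suffice for every class which is efficiently and exactly learnable from one round of polynomially many quantum queries. They also suffice for every class of polynomial-size circuits which is efficiently learnable from $1/(2400\varepsilon)$ uniform quantum examples for all $\varepsilon$ below some inverse polynomial. Finally, assuming one-way functions, we give a counterexample to the main cryptographic construction in Servedio's paper, and we repair it.

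## 1 Introduction

A quantum learner can outperform a classical one by solving a hard computational problem, such as factoring. It can also do so merely by reading its target in superposition. Servedio [19] isolated the second effect with a separation based on an arbitrary one-way function, which the quantum learner is never asked to invert.

His learner works in two phases. It first extracts a password with $O(n^3)$ quantum membership queries, and then presents the password to obtain the keys of the target. The paper also considers a more direct route, in which Simon's algorithm [21] recovers the seed $s$ of a pseudorandom function satisfying $g_s(x)=g_s(x\oplus s)$. It sets this route aside because $g_s$ might have other XOR masks.

Is the second phase necessary? Can the queries be replaced by the quantum examples of Bshouty and Jackson [7], which give no opportunity to present a password? We show that one quantity governs both questions: the number of parallel queries multiplied by the error of the hypothesis.

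### 1.1 Previous Work

Quantum and classical query complexities of exact learning are polynomially related, up to factors of $n$ [20]; see [2] for recent separations and [17] for nonadaptive learners. These results do not bound classical running time.

On the computational side, Zhandry [23] constructed classically secure pseudorandom functions which quantum queries distinguish from random. Girish and Servedio [10] showed, from any one-way function, that a single exact quantum query can decide a classically hard property of small circuits. In neither case does the quantum algorithm learn the function.

For quantum examples there are separations based on factoring [20], and Learning with Errors becomes easy [13]. Oliveira [18] obtains separations unconditionally, and for polynomial-size circuits from subexponentially secure one-way functions, but the hypotheses have agreement $1/2+n^{-\omega(1)}$. Chen [8] separates quantum from classical examples for quantum learners of distributions, relative to an oracle. We know of no earlier small-error separation between quantum examples and classical membership queries from an arbitrary one-way function, and of no barrier of the kind proved here.

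The obstacle to one-round separations is circularity: the target must hide its own key. Halevi and Krawczyk [14] study this difficulty for pseudorandom functions, and Wichs [22] gives related barriers to black-box reductions.

### 1.2 Our Results

**Theorem 1.** *If any one-way function exists, then:*

*(a) some pseudorandom concept class is exactly learnable in polynomial time, with probability 1, from two quantum membership queries;*

*(b) some pseudorandom concept class is learnable under the uniform distribution to any error $\varepsilon\in(0,1)$, in time $\mathrm{poly}(n,1/\varepsilon)$, from at most $96/\varepsilon$ quantum examples.*

*These implications hold relative to every oracle.*

Our main result shows that no relativizing proof can do substantially better. Throughout the paper $\theta=1/2400$.

**Theorem 2.** *There is a classical oracle $\Gamma$ relative to which some function is one-way against uniform quantum polynomial-time algorithms, and the following hold.*

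*(a) Every class which is exactly learnable in polynomial time from one round of quantum membership queries is exactly learnable in deterministic polynomial time from classical membership queries.*

*(b) Suppose a class of polynomial-size circuits is learnable in time $\mathrm{poly}(n,1/\varepsilon)$ from uniform quantum examples, using at most $\theta/\varepsilon$ examples whenever $\varepsilon\le 1/p(n)$, for some polynomial $p$. Then it is learnable under the uniform distribution in deterministic time $\mathrm{poly}(n,1/\varepsilon)$ from classical membership queries.*

Thus relative to $\Gamma$, two sequential queries give a superpolynomial advantage in exact learning, while polynomially many parallel queries give none. Part (b) covers, for instance, every learner which uses $\mathrm{poly}(n)/\varepsilon^{0.99}$ examples.

Our last result concerns the direct route described above. Call a family $\{g_s:\{0,1\}^{|s|}\to\{0,1\}^{|s|}\}$ *seed-invariant* if $g_s(x)=g_s(x\oplus s)$ for all $s$ and $x$. Call $t$ a *near-mask* of $g_s$ if $\Pr_x[g_s(x)=g_s(x\oplus t)]\ge 1/2$. Appendix A of [19] asserts that
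$$g_s(x)=f_s(x)\oplus f_s(x\oplus s)\tag{1}$$
is pseudorandom whenever $\{f_s\}$ is the Goldreich–Goldwasser–Micali (GGM) family [12] of a pseudorandom generator.

**Theorem 3.** *(a) If any one-way function exists, then for some pseudorandom generator the family (1) is distinguished from random by one classical query, with advantage $1-n^{-\omega(1)}$.*

*(b) If any one-way function exists, then a seed-invariant pseudorandom function family nevertheless exists.*

*(c) Relative to $\Gamma$, for every seed-invariant pseudorandom function family and every constant $a$, only a negligible fraction of the $n$-bit seeds give functions with at most $n^a$ near-masks.*

By (b), the theorems of [19] remain true as stated. By (c), no relativizing construction from one-way functions can make such a family two-to-one.

## 2 Preliminaries

A *concept* is a function $c:\{0,1\}^n\to\{0,1\}$. A quantum membership query applies $|x,b\rangle\mapsto|x,b\oplus c(x)\rangle$, and a uniform quantum example is the state $2^{-n/2}\sum_x|x,c(x)\rangle$. A learner outputs a classical circuit. With probability at least $9/10$ this circuit must be equivalent to $c$ (exact learning) or have error at most $\varepsilon$. Algorithms are uniform, and quantum circuits use a fixed finite universal gate set containing NOT, Toffoli, Hadamard and controlled-Hadamard. Relative to an oracle, all algorithms and circuits, including hypotheses, may query it.

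A class is *pseudorandom* if its concepts are efficiently computable from keys, and no probabilistic polynomial-time algorithm with classical queries distinguishes the concept of a uniform key from a random function. Such a class is not classically learnable even to error $1/2-1/\mathrm{poly}(n)$. One-way functions yield pseudorandom generators, and pseudorandom functions with any polynomial input and output lengths, by proofs which relativize [12, 15].

We write $\Delta$ for total variation distance. The first fact below is the hybrid bound of [4], averaged by Jensen's inequality.

**Fact 1.** *Let $O^*$ be a fixed oracle and $O$ a random one with $\Pr[O(w)\ne O^*(w)]\le\delta$ for every $w$. For any quantum algorithm $A$ making at most $Q$ queries, $\mathbb E\,\Delta(A^O,A^{O^*})\le 2Q\sqrt\delta$.*

The second is the usual analysis of hashing before a random function, an idea due to Levin [16].

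**Fact 2.** *Let $(h,\psi)$ be a random pair of functions such that $\Pr[h(x)=h(x')]\le p$ for all $x\ne x'$. Let $R$ be an independent uniformly random function. Then $Q$ classical queries distinguish $R(h(x))\oplus\psi(x)$ from a random function with advantage at most $Q^2p$.*

Indeed, one can answer new queries uniformly and draw $(h,\psi)$ afterwards. Every collision-free outcome then has the same probability as in the real experiment.

## 3 A Pseudorandom Envelope

We need a pseudorandom Boolean function which yields a long message from one copy of its phase state. Our construction combines the bent functions which Girish and Servedio [10] use to encode one bit in an instance of Forrelation [1] with the hidden slope of de Beaudrap, Cleve and Watrous [3].

Let $\mathbb F=GF(2^d)$, let $\mathrm{Tr}:\mathbb F\to\{0,1\}$ be the trace, and put $\chi(x)=(-1)^{\mathrm{Tr}(x)}$ and $D=3d$. Let $\{R_r\}$ be a Boolean pseudorandom function family with $d$-bit seeds. A *key* is a triple $\kappa=(a,e,r)$ with $a,e\in\mathbb F$ and $\mathrm{Tr}(e)=1$. We identify keys with strings of $D-1$ bits.

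For a message $m\in\{0,1\}^D$, a tag $\tau\in\{0,1\}^d$ and $w=(u_i,v_i)_{i\le D}\in\mathbb F^{2D}$, put $y_i=v_i+au_i$. Let $\bar y_i$ be the element of $\{y_i,y_i+e\}$ with trace 0. Define, modulo 2,
$$E_{\kappa,m}(\tau,w)=R_r(\tau,\bar y_1,\dots,\bar y_D)+\sum_{i=1}^D\Big(\mathrm{Tr}\big(u_i(y_i+e)\big)+m_i\mathrm{Tr}(y_i)\Big).$$

**Lemma 1.** *(i) For all $\kappa,m,\tau$, a polynomial-time measurement which does not depend on them recovers $m$ with certainty from the normalized state $\sum_w(-1)^{E_{\kappa,m}(\tau,w)}|w\rangle$.*

*(ii) For uniform $\kappa$, the function $E_{\kappa,m}$ is pseudorandom, even if the distinguisher chooses $m$ before $\kappa$ is drawn.*

*Proof.* (i) Define
$$W|u,v\rangle=2^{-d}\sum_{u',v'}\chi(uv'+vu')|u',v'\rangle.$$
This is a Hadamard transform composed with an invertible linear change of basis states. It is real, symmetric and unitary, so $W^2=I$.

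Fix all blocks of $w$ except the $i$-th, and write $y=v+au$ in that block. The amplitude has the form $\chi(u(y+e))\sigma(y)$, where $\sigma(y+e)=(-1)^{m_i}\sigma(y)$. Put $y'=v'+au'$. After $W$ acts on the block, the amplitude at $(u',v')$ is
$$2^{-d}\sum_y\sigma(y)\chi(yu')\sum_u\chi\big(u(y+e+y')\big)=\chi\big(u'(y'+e)\big)\,\sigma(y'+e).$$
The state is therefore an eigenvector with eigenvalue $(-1)^{m_i}$. A Hadamard test reads $m_i$ without disturbing it, and we repeat this for every $i$.

(ii) Replace $R_r$ by a random function. Inputs with different tags have different hashes $(\tau,\bar y_1,\dots,\bar y_D)$. If two inputs differ by $(u,v)\ne(0,0)$ in some block, a collision requires $v+au\in\{0,e\}$. This has probability at most $2^{1-d}$, over $a$ when $u\neq0$ and over $e$ when $u=0$. Now apply Fact 2. □

## 4 Proof of Theorem 1

### 4.1 Two Quantum Queries

Here we use the password idea of [19]. A concept is given by a key $\kappa$, a seed $r'$ and a password $\pi\in\{0,1\}^D$. Put $c(0,w)=E_{\kappa,\pi}(0^d,w)$. If $w$ begins with $\pi$, let $c(1,w)$ be the inner product of the string $(\kappa,r')$ with the next $4d-1$ bits of $w$. Otherwise let $c(1,w)=R_{r'}(w)$.

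The first query prepares the state of Lemma 1 and reveals $\pi$. The second reveals $(\kappa,r')$ by the Bernstein–Vazirani algorithm [5].

For pseudorandomness, let $\tilde c$ be the same concept but with $\tilde c(1,w)=R_{r'}(w)$ for all $w$. By Lemma 1, $\tilde c$ is pseudorandom even to a distinguisher which knows $\pi$. An algorithm which is not given $\pi$ and makes $Q$ queries to a random function uses the prefix $(1,\pi)$ with probability at most $Q2^{-D}$. This event can be recognized given $\pi$, so it also has negligible probability with oracle $\tilde c$. Until it occurs, $c$ and $\tilde c$ give identical answers. □

### 4.2 O(1/ε) Quantum Examples

We encrypt each key under the next, as in leveled homomorphic encryption [9], and give successive envelopes geometrically decreasing weight. The learner then needs to read only one level beyond those it must predict.

A concept is given by keys $\kappa_1,\dots,\kappa_d$ and a special tag $\pi\in\{0,1\}^d$. Let $\kappa_0$ be a fixed public key. The *level* of a tag $\tau\ne\pi$ is the position of its first 1, or $d$ if $\tau=0^d$. The tag $\pi$ has level $d+1$. Define
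$$c(\tau,w)=\begin{cases}E_{\kappa_j,\;0\kappa_{j-1}}(\tau,w)&\text{if $\tau$ has level }j\le d,\\ E_{\kappa_0,\;1\kappa_d}(\tau,w)&\text{if }\tau=\pi.\end{cases}$$
Each level $j\le d+1$ has probability at least $2^{-j-1}$. For $J<d$, the levels above $J$ have total probability at most $2^{-J}+2^{-d}\le2^{1-J}$.

Given an example, the learner measures $\tau$ and then measures the label in the Hadamard basis. With probability $1/2$ the outcome is $|-\rangle$, leaving the state of Lemma 1. The first bit of the message tells whether $\tau=\pi$. Thus for each $j$, an example reveals $j$ and $\kappa_{j-1}$ with probability at least $2^{-j-2}$.

Let $J=\min\{d,\lceil\log_2(2/\varepsilon)\rceil\}$ and take $24\cdot2^J\le96/\varepsilon$ examples. The probability of missing one of $\kappa_1,\dots,\kappa_J$ is at most $\sum_{i\ge0}\exp(-3\cdot2^i)<1/10$. If $J<d$, these keys give a circuit which is correct on levels $1,\dots,J$ and so has error at most $\varepsilon$. If $J=d$, the learner has all the keys and $\pi$.

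For pseudorandomness, let $\tilde c$ treat $\pi$ as an ordinary tag. Since $\tilde c$ is independent of $\pi$, $Q$ queries distinguish it from $c$ with advantage at most $Q2^{-d}$. Now replace levels $d,d-1,\dots,1$ of $\tilde c$ by random functions, in that order. When level $j$ is replaced, $\kappa_j$ occurs nowhere else, so Lemma 1(ii) applies. A hybrid argument finishes the proof. □

All these reductions relativize. They also show that if $R$ is secure against quantum computers making classical queries, then so are both classes.

## 5 Proof of Theorem 2

The idea is as follows. A learner making $T$ parallel queries barely notices a change of its target on a set of weight $\theta/T$. If its hypotheses are that accurate, it can be run on its own output. Our oracle takes a labeled sample, finds a circuit which fits it by exhaustive search, and repeatedly feeds the learner its own hypotheses. The search alone could invert one-way functions. The iteration, however, forgets its starting point exponentially fast, and we show that the final answer is almost unaffected by planting a preimage.

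### 5.1 The Oracle Γ

The oracle is a table of *entries*, each with a name and a value. A query specifies a name and a position and returns one bit of the value; malformed queries return 0. The *size* of a circuit is its description length. Descriptions can be padded, and malformed ones denote the constant 0. A circuit of size $\ell$ makes at most $\ell$ queries, to names of length at most $\ell$.

A *one-round circuit* $L$ of size $\ell$ prepares a state, makes $T\ge1$ parallel queries to a target on $\{0,1\}^n$, and then computes a hypothesis $h\in\{0,1\}^\ell$. It may query $\Gamma$ at any time. We identify $h$ with the function it computes relative to $\Gamma$.

Let $\mu=\mu_L$ be the distribution obtained by measuring the input of a uniformly chosen one of the $T$ queries. For targets $g$ and $g'$, the part of the state on which their query layers can differ has squared norm at most $T\mu(g\ne g')$. Hence
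$$\Delta(L^g,L^{g'})\le2\sqrt{T\mu(g\ne g')}.\tag{2}$$
Put $\eta=\theta/T$, $q=\ell^4$ and $M=\ell^2$. The right side of (2) is at most $1/10$ when $\mu(g\ne g')\le6\eta$. We consider only sizes $\ell$ above a sufficiently large absolute constant.

A sequence $X=(x_1,\dots,x_q)$ is *accurate* for $\mu$ and a family of functions if, for every two members $g,g'$, the fraction of the $x_i$ on which they differ is within $\eta$ of $\mu(g\ne g')$. For a fixed family of at most $2^{\ell+1}$ functions, Hoeffding's inequality and $\eta\ge\theta/\ell$ give
$$\Pr_{X\sim\mu^q}[X\text{ is not accurate}]\le 2\cdot4^{\ell+1}e^{-2\eta^2q}\le2^{-4\ell}.\tag{3}$$

Given $X$ and labels $b\in\{0,1\}^q$, let $K$ be the set of $h\in\{0,1\}^\ell$ with $h(x_i)\ne b_i$ for at most $2\eta q$ indices $i$. For any Boolean function $g$ define the following procedure.

**Walk$(g)$.** For $t=1,\dots,2M$, run $L^g$ to obtain $h_t$, and if $h_t\in K$ replace $g$ by $h_t$. Return the list $(h_{M+1},\dots,h_{2M})$ if at least half of its members lie in $K$. Otherwise return $\bot$.

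For fixed $L,X,b$ and a fixed starting function, Walk is a quantum algorithm making at most $\ell^8$ queries to $\Gamma$.

The oracle has three kinds of entries.

- **$F(z)$**, for each string $z$, is uniform in $\{0,1\}^{3|z|}$. Its name has length at least $|z|$.
- **$\mathrm{Pts}(L)$** is drawn from $\mu_L^q$.
- **$\mathrm{Fit}(L,b)$** is defined using $X=\mathrm{Pts}(L)$. It is $\bot$ if $K$ is empty. Otherwise it is a sample of Walk, started at the lexicographically first member of $K$.

Names of the last two kinds are padded to length at least $\ell^2$. Thus $L$ and its hypotheses query only $F$ and entries belonging to smaller circuits. We draw $F$ first and then proceed by increasing size, drawing Pts before Fit and using fresh randomness for each entry. Once drawn, $\Gamma$ is an ordinary deterministic oracle.

Theorem 2 follows from the next two lemmas.

**Lemma 2.** *With probability 1 over $\Gamma$, the following hold for all but finitely many $L$, and all targets $c$ with circuits of size at most $\ell$. Let $b$ be the labels of $c$ on $\mathrm{Pts}(L)$.*

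*(i) If $L^c$ outputs a circuit equivalent to $c$ with probability at least $9/10$, then $\mathrm{Fit}(L,b)$ is a list in which more than half of the circuits are equivalent to $c$.*

*(ii) If $L^c$ outputs $h$ with $\mu(h\ne c)\le\eta$ with probability at least $9/10$, then $\mathrm{Fit}(L,b)\ne\bot$, and every $h\in K$ has $\mu(h\ne c)\le3\eta$.*

**Lemma 3.** *With probability 1 over $\Gamma$, every quantum polynomial-time algorithm with oracle $\Gamma$ inverts $F$ on uniform $\lambda$-bit inputs with probability $2^{-\Omega(\lambda)}$.*

To deduce the theorem, fix $\Gamma$ satisfying both lemmas. The classical learner writes down the quantum learner's circuit $L$, padded beyond the size of the target and of the finitely many exceptions. It reads $\mathrm{Pts}(L)$, obtains $b$ by membership queries, and reads $\mathrm{Fit}(L,b)$.

For part (a), the target has a small circuit because the quantum learner outputs one. The classical learner returns the majority vote of the list.

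For part (b), take $T=\lceil\max\{3/\varepsilon,p(n)\}\rceil$ and run the quantum learner with error parameter $\eta=\theta/T$. It needs at most $T$ examples, which $L$ prepares by $T$ parallel queries, so $\mu$ is uniform. The classical learner returns a member of the list which lies in $K$. Its error is at most $3\eta\le\varepsilon$.

### 5.2 The Oracle Helps Classical Learners

**Proof of Lemma 2.** Fix $L$ and the entries with names of length at most $\ell$. By (3), except with probability $2^{-4\ell}$ the sequence $\mathrm{Pts}(L)$ is accurate for all circuits of size $\ell$. Suppose it is, and fix $c$. Then $K$ contains every hypothesis within distance $\eta$ of $c$, including a circuit for $c$ itself. Moreover every member of $K$ is within distance $3\eta$ of $c$.

Let $S\subseteq K$ consist of the hypotheses equivalent to $c$ in case (i), and of those within distance $\eta$ of $c$ in case (ii). The current function of the walk always lies in $K$. By (2), each $h_t$ therefore lies in $S$ with probability at least $8/10$, whatever the history. So more than half of the last $M$ hypotheses lie in $S$, except with probability $e^{-0.18M}\le2^{-4\ell}$.

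There are at most $2^\ell$ circuits $L$ of size $\ell$, at most $2^\ell$ targets for each, and two cases. The total failure probability at size $\ell$ is at most $3\cdot2^{-2\ell}$, and the Borel–Cantelli lemma applies. □

### 5.3 The Oracle Does Not Help Inverters

We plant a preimage, as in [4, 6]. Because circuits can query Fit itself in superposition, we must control the effect of the planting on every entry. Two lemmas prepare for this. The first says that the walk forgets its start.

**Lemma 4.** *Fix the oracle, $L$, $X$ and $b$. Let $\mathcal G\supseteq K$ be a family of functions, any two of which are within $\mu$-distance $6\eta$. Then $\Delta(\mathrm{Walk}(g),\mathrm{Walk}(g'))\le e^{-M/50}$ for all $g,g'\in\mathcal G$.*

*Proof.* By (2), the distributions $L^g$ for $g\in\mathcal G$ are pairwise within distance $1/10$. Let $p(g)=\Pr[L^g\in K]$.

Suppose $p\ge3/10$ throughout $\mathcal G$, and couple the two walks optimally at each step. With probability at least $1/5$ per step they obtain the same member of $K$, and from then on they coincide. They fail to meet in the first $M$ steps with probability at most $(4/5)^M$.

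Otherwise $p<4/10$ throughout $\mathcal G$. By Hoeffding's inequality each walk then returns $\bot$ with probability at least $1-e^{-M/50}$. □

The second lemma turns closeness on average into a guarantee for every reference value.

**Lemma 5.** *Let $\omega$ be a random variable. Let $P$ and $P_\omega$ be distributions on a finite set, with $P$ fixed and $\mathbb E\,\Delta(P_\omega,P)\le\gamma\le1/4$. There are random variables $a^*$ and $a$ such that:*

- *$a^*$ is independent of $\omega$ and lies in the support of $P$;*
- *given $\omega$, the law of $a$ is $P_\omega$;*
- *$\Pr[a\ne a^*\mid a^*]\le2\sqrt\gamma$ for every possible value of $a^*$.*

*Proof.* On the support of $P$ put $\rho(x)=\mathbb E\max\{0,1-P_\omega(x)/P(x)\}$. Then $\sum_xP(x)\rho(x)\le\gamma$, so the set where $\rho>\sqrt\gamma$ has $P$-measure $\beta\le\sqrt\gamma$. Let $P^*$ be $P$ conditioned on avoiding this set.

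Given $\omega$, draw $(a^*,a)$ from a maximal coupling of $P^*$ and $P_\omega$. Then $a^*$ is independent of $\omega$. Given $\omega$ and $a^*=x$, the probability that $a=x$ is
$$\min\{1,P_\omega(x)/P^*(x)\}\ge(1-\beta)\min\{1,P_\omega(x)/P(x)\}.$$
Its average over $\omega$ is at least $(1-\beta)(1-\rho(x))\ge1-2\sqrt\gamma$. □

**Proof of Lemma 3.** Fix an inverter $A$, and put $N_j=\lambda^{2^j}$. Choose a constant $J$ such that $A$ runs in time less than $N_J$ for large $\lambda$. We ignore $F$ on inputs longer than $N_J$, so all probability spaces below are finite.

Let $\Gamma_j$ consist of $F$ and the entries belonging to circuits of size less than $N_j$. By the padding of names, a circuit of size less than $N_{j+1}=N_j^2$ queries only $\Gamma_j$.

A *world* $\omega$ is a string $z\in\{0,1\}^\lambda$ together with a table of values for the entries under consideration. A distribution on worlds is *$\delta$-rigid* if:

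- $z$ is uniform;
- $F(z)$ always equals one fixed string $y$;
- there is a fixed *reference table* $\Gamma^*$ from which each entry differs with probability at most $\delta$.

The reference table need not obey the rules of Section 5.1.

Call a quantity *small* if it is $2^{-\Omega(\lambda)}$, with constants depending only on $J$. Smallness survives square roots and multiplication by $\mathrm{poly}(\lambda)$.

**Claim.** *Let $z$ be uniform and independent of $\Gamma$. For each $j\le J$, the law of $(z,\Gamma_j)$ is a mixture of $\delta_j$-rigid distributions, with $\delta_j$ small.*

For $j=0$, draw $\Gamma^*$ with the law of $\Gamma_0$, draw $y\in\{0,1\}^{3\lambda}$ and $z$ uniformly, and overwrite $F(z)$ by $y$. No other entry of $\Gamma_0$ depends on $F$ at length $\lambda$, so this gives the right law. Conditioned on $(\Gamma^*,y)$, it is $2^{-\lambda}$-rigid.

For the inductive step, fix a $\delta_j$-rigid component $\mathcal D$ with reference $\Gamma^*$. We add the Pts entries, and then the Fit entries, for sizes $N_j\le\ell<N_{j+1}$.

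Within either batch, the entries are independent given the current world $\omega$. It suffices to find for each entry a fixed distribution $P$ whose expected distance from the entry's conditional law $P_\omega$ is small. We can then apply Lemma 5 to all entries of the batch, independently given $\omega$, and condition on all the reference values $a^*$. These values are independent of one another and of $\omega$. The conditioning therefore leaves the law of $\omega$ unchanged, and each new entry differs from its reference with small probability.

*The entry $\mathrm{Pts}(L)$.* Let $\mu_\omega$ and $\mu^*$ be the query distributions of $L$ in $\omega$ and under $\Gamma^*$. Fact 1 gives
$$\mathbb E\,\Delta(\mu_\omega,\mu^*)\le2\ell\sqrt{\delta_j}.\tag{4}$$
Say that $X$ *serves* a pair of worlds if it is accurate for $\mu^*$ and the family of all functions computed by size-$\ell$ circuits in either world. Call $X$ *good* if it serves two independent samples of $\mathcal D$ with probability at least $1-2^{-2\ell}$. By (3) and Markov's inequality, $X\sim(\mu^*)^q$ is good with probability at least $1-2^{-2\ell}$.

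Let $P$ be $(\mu^*)^q$ conditioned on being good. Then $\mathbb E\,\Delta(\mu_\omega^q,P)\le2q\ell\sqrt{\delta_j}+2^{-2\ell}$, which is small. The reference value $X^*$ supplied by Lemma 5 lies in the support of $P$, so it is good. Since the marginal on $(z,\Gamma_j)$ is still $\mathcal D$, both this property and (4) persist for the extended worlds.

*The entry $\mathrm{Fit}(L,b)$.* Define $K_\omega$ and $\mathrm{Walk}_\omega$ using the oracle of $\omega$ and the fixed sequence $X^*$. Call a world $\omega_0$ *central* if $X^*$ serves $(\omega_0,\omega)$ with probability at least $1-2^{-\ell}$ over $\omega$. As $X^*$ is good, a random world is central with probability at least $1-2^{-\ell}$.

Suppose first that $K_{\omega_0}$ is empty for every central $\omega_0$. The entry is then $\bot$ whenever the world is central and $\mathrm{Pts}(L)=X^*$. We take $P$ to be concentrated on $\bot$.

Otherwise choose a central $\omega_0$ and a member of $K_{\omega_0}$. Let $g_0$ be the function which this circuit computes *in $\omega_0$*. Thus $g_0$ is a fixed truth table, independent of $\omega$. Except with small probability, $\omega$ satisfies three conditions:

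- $\mathrm{Pts}(L)=X^*$;
- $X^*$ serves $(\omega_0,\omega)$;
- $\Delta(\mu_\omega,\mu^*)\le\eta$, by (4) and Markov's inequality.

For such $\omega$, any two functions in $K_\omega\cup\{g_0\}$ differ on at most a $4\eta$ fraction of $X^*$. They are therefore within $5\eta$ under $\mu^*$ and within $6\eta$ under $\mu_\omega$. If $K_\omega$ is nonempty, Lemma 4 puts the law of the entry within $e^{-M/50}$ of $\mathrm{Walk}_\omega(g_0)$. If $K_\omega$ is empty, both are identically $\bot$.

Now $\mathrm{Walk}(g_0)$ is one fixed algorithm making at most $\ell^8$ queries to $\Gamma_j$. Let $P$ be its output distribution under $\Gamma^*$. By Fact 1, $\mathbb E\,\Delta(\mathrm{Walk}_\omega(g_0),P)\le2\ell^8\sqrt{\delta_j}$, which is small. This proves the claim.

The inverter queries only $\Gamma_J$. In each rigid component, the output of $A^{\Gamma^*}(y)$ is independent of the uniform string $z$. Fact 1 gives
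$$\Pr[A^\Gamma(F(z))=z]\le2^{-\lambda}+2N_J\sqrt{\delta_J}.$$
The probability that $F(z)$ has another preimage is at most $2^{-2\lambda}$. So the success probability of $A$, averaged over $\Gamma$, is at most $2^{-\alpha\lambda}$ for some $\alpha>0$ and all large $\lambda$. By Markov's inequality and Borel–Cantelli, for almost every $\Gamma$ it is eventually at most $2^{-\alpha\lambda/2}$. There are countably many algorithms $A$, and the lemma follows. □

## 6 Seed-Invariant Pseudorandom Functions

**Proof of Theorem 3(b).** Write $s=(k,t)$ and $x=(x',x'')$ with $|k|=|x'|=\lfloor n/2\rfloor$. View all four strings as elements of $GF(2^{\lceil n/2\rceil})$, padding with a zero if necessary. Let $R_k$ be a pseudorandom function with $n$-bit outputs. Put $g_s\equiv0^n$ if $k=0$, and otherwise
$$g_s(x',x'')=R_k\big(x''+(t/k)\,x'\big).$$
Adding $(k,t)$ to the input does not change the argument of $R_k$. Given $k\ne0$, the slope $t/k$ is uniform and independent of $k$, so $R_k$ may be replaced by a random function. Distinct inputs collide with probability at most $2^{-\lceil n/2\rceil}$, and Fact 2 applies. □

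These functions have exponentially many masks. We now show that relative to $\Gamma$ a superpolynomial number of near-masks is unavoidable.

**Proof of Theorem 3(c).** Regard $g_s$ as the concept $c(x,i)=g_s(x)_i$. Then $5n$ runs of Simon's procedure take one round of $T=5n^2$ queries, with $\mu$ uniform on $\{0,1\}^n\times[n]$. Each run yields a vector orthogonal to a given $t$ with probability
$$\tfrac12\big(1+\Pr_x[g_s(x)=g_s(x\oplus t)]\big).$$
The space orthogonal to all $5n$ vectors therefore contains $s$. Except with probability $2^n(3/4)^{5n}$, it contains only near-masks.

A classical distinguisher first labels $\lceil2n/\eta\rceil$ points drawn from $\mu$. With probability at least $1-2^ne^{-2n}$, every seed consistent with these labels has error at most $\eta$. It builds the labeled points into a one-round circuit $L$. This circuit performs the Simon runs and, if the resulting space has at most $n^a$ elements, outputs the concept of a consistent seed from that space.

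Suppose $g_s$ has at most $n^a$ near-masks. With probability $1-o(1)$, Lemma 2(ii) applies to $L$ and gives the distinguisher a circuit of error at most $3\eta$. This circuit predicts all $n$ output bits at a fresh uniform $x$ with probability at least $1-3n\eta>1/2$. For a random function, such a prediction succeeds with negligible probability. Hence only a negligible fraction of seeds can have so few near-masks. □

Theorem 2 limits only relativizing proofs, and its classical learners choose their own queries. We do not know whether part (b) of that theorem can hold with classical random examples in place of membership queries.

## A Proof of Theorem 3(a)

For a generator $G=(G_0,G_1)$, the GGM function is $f_s(x)=G_{x_n}(\cdots G_{x_1}(s)\cdots)$, the label at the end of path $x$ in a tree with root label $s$. The gap in [19, Lemma 10] is in the first hybrid step. There the mask is the generator's own seed, whereas the reduction samples the mask independently.

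We construct a generator for which the path spelled by $s$ reaches a rare set of labels, on which $G$ can be defined freely. Steering a GGM path into a rare set is an idea of Goldreich [11]. Here the steering path must be the seed itself, and its leaf must be correlated with the leaf at $0^n$.

**A generator which steers.** Let $\lambda=\lfloor n/4\rfloor$. Split a label into fields $(t,u,v,k)$ with $|t|=|u|=|k|=\lambda$. Use a pseudorandom generator to expand $k$ into two bits $\alpha,\beta$ and two labels $A,B$. Define two children.

- The *heir* is $A$, with the first $\lambda-1$ bits of its $t$-field replaced by $t_2\dots t_\lambda$, and its $u$-field replaced by $u_2\dots u_\lambda(\alpha\vee\beta)$.
- The *sibling* is $B$, with the last bit of its $u$-field replaced by $\alpha\wedge\beta$.

Let $\hat G_{t_1}$ output the heir and $\hat G_{1-t_1}$ the sibling. If $\alpha,\beta,A,B$ are truly random, then the output of $\hat G$ on a uniform label is exactly uniform. Indeed, the pair $(\alpha\vee\beta,\alpha\wedge\beta)$ placed in random order is uniform, and all other output bits are uniform and independent of $(t_1,\alpha,\beta)$. Hence $\hat G$ is a pseudorandom generator.

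Suppose the root is $(t,u,v,k)$ and the first 1 of $t$ is at position $j$. In the tree of $\hat G$, the path $0^n$ takes $j-1$ heirs and then a sibling. That sibling depends only on $j$ and $k$. So the leaf at $0^n$ is an efficiently computable function $\Lambda_j(k)$.

Let $\rho=\lfloor\sqrt\lambda\rfloor$, and divide the first $\rho^2$ bits of the $v$-field into $\rho$ blocks of length $\rho$. Let $\varphi(k)$ be the $v$-field whose $j$-th block is the $j$-th block of $\Lambda_j(k)$ for each $j\le\rho$, and whose remaining bits are zero.

**The modification.** Call a label *heavy* if its $u$-field has at least $5\lambda/8$ ones. Let $G=\hat G$ on labels which are not heavy. On heavy labels put
$$G_b(t,u,v,k)=(0^\lambda,1^\lambda,\varphi(k'),k'),\qquad k'=k_2\dots k_\lambda b.$$
A uniform label is heavy with probability at most $e^{-\lambda/32}$, so $G$ is also a pseudorandom generator.

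**The two leaves.** Let $s=(t,u,v,k)$ be uniform. In the tree of $\hat G$, the labels on the path $0^n$ are individually pseudorandom, by the usual hybrid argument. Except with negligible probability none of them is heavy, and the first 1 of $t$ is at some position $j\le\rho$. In that event the path is the same under $G$, and $f_s(0^n)=\Lambda_j(k)$.

In the tree of $\hat G$, the first $\lambda$ steps of the path $s$ all take heirs. The $u$-field at depth $\lambda$ consists of the bits $\alpha_i\vee\beta_i$ produced by iterating the underlying generator. These are indistinguishable from independent bits of mean $3/4$, so that label is heavy except with negligible probability.

The paths under $G$ and $\hat G$ agree up to the first heavy label. Under $G$, the path $s$ therefore becomes heavy by depth $\lambda$ and stays heavy. Its last $\lambda$ steps shift the original string $k$ into the $k$-field, giving $f_s(s)=(0^\lambda,1^\lambda,\varphi(k),k)$.

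Consequently, except with negligible probability, block $j$ of $g_s(0^n)=f_s(0^n)\oplus f_s(s)$ is zero. For a uniform string, the probability that one of the $\rho$ blocks is zero is at most $\rho2^{-\rho}$. The single query $0^n$ thus distinguishes the family (1) from a random function with advantage $1-n^{-\omega(1)}$. □
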